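# Composite Performance Controller Design for Real Zeros: An A Priori Bound on the Number of Arcs and a Polynomial-Time Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a weighted sum of the $l_1$-norm, the squared $\mathscr H_2$-norm, and the peaks of the step and pulse responses of a discrete-time SISO closed loop. The first two weights are positive, and no interpolation zero lies on the unit circle. The optimum is known to have finite length, but this length can be exponential in the bit size of the data. We show that, if the $n$ zeros in the unit disc are real, the optimum consists of fewer than $280n$ arcs of explicit form, whatever the zero locations and the weights. For rational data with real zeros, a compressed description of the optimum can be computed to accuracy $\epsilon$ in time polynomial in the bit size and $\log(1/\epsilon)$. For complex zeros, the running time also depends polynomially on a resonance parameter. This dependence is necessary under the exponential time hypothesis, and with unrestricted complex zeros the optimal value is NP-hard to approximate within any constant factor.

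**Key Words.** Duality theory, $l_1$-optimization, multiobjective control, computational complexity.

## 1. Introduction

Let a discrete-time, linear time-invariant plant be connected to a stabilizing controller, and let $\phi$ be the pulse response from a scalar exogenous input to a scalar regulated output. The $l_1$-norm of $\phi$ measures the effect of bounded disturbances, the $\mathscr H_2$-norm measures that of white noise, and the peaks of the step and pulse responses measure transients. Salapaka, Voulgaris, and Dahleh (Ref. 1) minimized a weighted sum of these four measures. They assumed that the interpolation zeros are real, distinct, and off the unit circle. Their main result (Theorem 3.4 of Ref. 1) is that the optimum is unique and vanishes after a time $L$ known a priori. The problem thus becomes a convex program in $L$ variables.

Finite-horizon reductions are also known for the pure $l_1$-problem (Ref. 2), the constrained $l_1/\mathscr H_2$-problem (Ref. 3), square multivariable problems (Ref. 4), and, recently, sparse optimal control (Ref. 5). In Ref. 6, converging upper and lower bounds are obtained from programs of increasing size. All these methods have variables for each time step. This is a limitation, since optimal controllers can have arbitrarily high order even for first-order plants (Ref. 7). For the composite problem, Section 5 gives an example with one real zero in which the number of nonzero entries of the optimum is exponential in the bit size of the data. Hence, no sharpening of the bound on $L$ can give a program of polynomial size.

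In this paper, we replace the length by a measure of complexity that does not grow as the zeros approach the circle. Assume that no zero lies on the circle and that the $l_1$ and $\mathscr H_2$ weights are positive. Let $z_1,\dots,z_n$ be the zeros in the disc, with multiplicity. We prove the following.

(i) If the $z_i$ are real, the optimum consists of fewer than $280n$ arcs, on each of which it is given by one of four formulas (Theorem 3.1).

(ii) For rational data of bit size $S$, the optimal value and a compressed description of the optimum can be computed to accuracy $\epsilon$ in time polynomial in $S$, $\log(1/\epsilon)$, and
$$Q:=\max_i\,|1-z_i^2|/(1-|z_i|^2)$$
(Theorem 4.1). For real zeros, and so in the setting of Ref. 1, we have $Q=1$.

(iii) With unrestricted complex zeros, approximating the optimal value within any constant factor is NP-hard, even for the pure SISO $l_1$-problem. Under the exponential time hypothesis, the dependence on $Q$ in (ii) cannot be reduced to $Q^{o(1)}$ (Theorems 6.1 and 6.2).

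We are not aware of earlier results of these kinds for the composite problem, but several of the tools are classical. Counting switches through the sign changes of a costate is the idea of Feldbaum's theorem in time-optimal control (see Ref. 8). It does not suffice here, because the step response term acts as a state constraint and has a multiplier at every time. These multipliers solve a total variation problem of the type treated by taut string methods (Ref. 9). For such problems, it is known that jumps of the solution are inherited from the data (Ref. 10). Negative zeros can make our data oscillate at every step, so we need a two-step form of this principle, which is proved in Lemma 3.2. The lower bounds use the familiar encoding of assignments by residues modulo primes, as in Ref. 11, and the idea that consistency of marginal distributions is hard to decide (Ref. 12).

Section 2 formulates the problem. Section 3 determines the structure of the optimum, and Section 4 gives the algorithm. Section 5 contains the example, Section 6 the lower bounds, and Section 7 the conclusions.

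**1.1. Notation.** We write $|\cdot|_p$ for norms of vectors and $\|\cdot\|_p$ for norms of real sequences indexed by $k\ge0$. Vectors are identified with their extensions by zero. Further:

- $\hat x(\lambda)=\sum_kx(k)\lambda^k$, $*$ is convolution, and $w_1=(1,1,\dots)$;
- $A_k$ is column $k$ of a matrix $A$, and $A^*$ is its adjoint;
- $E:R^n\to l_1$ is the extension by zero;
- $\operatorname{med}$ is the median of three numbers;
- an *arc* is the set of all integers of one parity in an interval.

## 2. Problem Formulation

By the Youla parametrization, the achievable closed loops are $\phi=h-u*q$, where $h,u\in l_1$ are determined by the plant and $q\in l_1$ is free. The following is assumed throughout.

**Assumption A.** The function $\hat u$ has no zeros on the unit circle.

Let $z_1,\dots,z_n$ be the zeros of $\hat u$ in the disc, with multiplicity, and let $a(\lambda)=\prod_i(\lambda-z_i)$. We take $n\ge1$, since otherwise $\phi=0$ is optimal. Let $A\phi\in R^n$ be the coefficient vector of the polynomial of degree less than $n$ that interpolates $\hat\phi$ at the $z_i$, with multiplicity. Put $b=Ah$. Then, $\phi$ is achievable if and only if $A\phi=b$ (Ref. 13).

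Given $c_1,c_2>0$ and $c_3,c_4\ge0$, the problem is
$$\nu:=\inf_{\phi\in l_1,\ A\phi=b}f(\phi),\qquad f(\phi):=c_1\|\phi\|_1+c_2\|\phi\|_2^2+c_3\|\phi*w_1\|_\infty+c_4\|\phi\|_\infty.\tag{1}$$
Its Lagrangian is $\mathscr L(\phi,y):=f(\phi)+\langle b-A\phi,y\rangle$.

The column $A_k$ represents the remainder of $\lambda^k$ modulo $a$. Hence, $AE=I$, and $A^*y$ is the solution, with initial values $y$, of the linear recurrence with characteristic polynomial $a$. By Hermite's formula, the remainder equals
$$\frac1{2\pi\mathrm i}\oint\frac{\zeta^k}{a(\zeta)}\,\frac{a(\zeta)-a(\lambda)}{\zeta-\lambda}\,d\zeta,\tag{2}$$
where the contour surrounds the $z_i$. If $\max|z_i|\le\rho<1$, integration over $|\zeta|=(1+\rho)/2$ gives
$$|A_k|_1\le\kappa\,[(1+\rho)/2]^k,\qquad \kappa:=n\,[4/(1-\rho)]^n.\tag{3}$$

**2.1. Reduction to a Finite Horizon.** The next lemma is essentially the result of Ref. 1. We include the proof because we also need it for perturbed matrices.

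**Lemma 2.1.** Let $A$ be any real matrix with $n$ rows such that $AE=I$ and $A_k\to0$, and let $b\in R^n$. Let
$$M\ge\max\{1,f(Eb)/c_1\},\qquad Y:=c_1+c_3+c_4+2c_2(M+1),$$
and let $L\ge n$ satisfy $Y|A_k|_1\le c_1$ for all $k\ge L$. Then, (1) has a unique solution $\phi_0$. It satisfies $\|\phi_0\|_1\le M$, vanishes for $k\ge L$, and minimizes $\mathscr L(\cdot,y_0)$ over $l_1$ for some $y_0$ with $|y_0|_\infty\le Y$.

**Proof.** Since $Eb$ is feasible, we may restrict (1) to $\|\phi\|_1\le M$. The rows of $A$ tend to zero, so the restricted feasible set is weak star compact. The function $f$ is weak star lower semicontinuous and strictly convex. This gives existence and uniqueness.

Since $f$ is continuous and convex, it has at $\phi_0$ a subgradient that annihilates $\ker A$, that is, one of the form $A^*y_0$. Also, $f$ is $Y$-Lipschitz on the $l_1$-ball of radius $M+1$. Therefore, $|y_0|_\infty\le\|A^*y_0\|_\infty\le Y$, and $|(A^*y_0)(k)|\le c_1$ for $k\ge L$.

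Deleting the entries of $\phi_0$ with $k\ge L$ increases neither peak term. Unless these entries all vanish, it strictly decreases the rest of $\mathscr L(\cdot,y_0)$. Hence, they vanish. □

## 3. Structure of the Optimal Solution

We first dualize the step response term. We then determine its multiplier on intervals where $A^*y$ has a fixed shape. Finally, we count these intervals.

**3.1. Duality for the Step Response Term.** Let $v\in R^L$ and $\beta,\gamma\ge0$. Put $g(x)=c_1|x|+c_2x^2$ and
$$\mathscr B(\beta,\gamma):=\{\phi\in R^L:\ \|\phi\|_\infty\le\beta,\ \|\phi*w_1\|_\infty\le\gamma\},$$
$$D(v,\beta,\gamma):=\max_{\phi\in\mathscr B(\beta,\gamma)}\sum_{k<L}\{v(k)\phi(k)-g(\phi(k))\}.\tag{4}$$
Since $\|\phi\|_\infty\le2\|\phi*w_1\|_\infty$, replacing $\beta$ by $\min\{\beta,2\gamma\}$ does not change $\mathscr B(\beta,\gamma)$.

Let $G(x):=\max_{|t|\le\beta}\{xt-g(t)\}$. This function is even, convex, $\beta$-Lipschitz, and piecewise quadratic. The maximum is attained at
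$$\sigma(x):=G'(x)=\operatorname{sgn}(x)\min\{\beta,\ (|x|-c_1)_+/(2c_2)\}.\tag{5}$$
For $p\in R^L$, with $p(L)=0$, define
$$J(p):=\sum_{k<L}G(v(k)-p(k))+\gamma\sum_{k<L}|p(k)-p(k+1)|.\tag{6}$$

**Lemma 3.1.** We have $D=\min J$, and the minimum is attained at some $p$ with $|p|_\infty\le|v|_\infty$. If $\phi^*$ is the maximizer in (4), then for every $p$,
$$c_2|\sigma(v-p)-\phi^*|_2^2\le J(p)-D,\tag{7}$$
where $\sigma$ acts entrywise.

**Proof.** For $|t|\le\beta$, strong convexity gives
$$G(x)\ge xt-g(t)+c_2(t-\sigma(x))^2.$$
Apply this with $x=v(k)-p(k)$ and $t=\phi^*(k)$, and sum over $k$. Inequality (7) follows, because
$$\sum_{k<L}p(k)\phi^*(k)=\sum_{k<L}[p(k)-p(k+1)](\phi^**w_1)(k)\le\gamma\sum_{k<L}|p(k)-p(k+1)|.$$

The constraints in (4) are linear, so Lagrange multipliers exist. Let $\mu(k)$ be the signed multiplier of $|(\phi*w_1)(k)|\le\gamma$. Then, $p(k)=\sum_{k\le t<L}\mu(t)$ gives $J(p)=D$. Clipping $p$ to $[-|v|_\infty,|v|_\infty]$ increases no term of $J$. □

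In the setting of Lemma 2.1, define the concave function
$$\Psi(y):=\min_{\phi\in\mathscr B(M,M)}\mathscr L(\phi,y)=\langle b,y\rangle+\min_{0\le\beta,\gamma\le M}\{c_4\beta+c_3\gamma-D(A^*y,\beta,\gamma)\},\tag{8}$$
where $A^*y$ is restricted to $k<L$. Since $\phi_0\in\mathscr B(M,M)$, we have $\Psi\le\nu$, with equality at $y_0$. Thus,
$$\nu=\max_{|y|_\infty\le Y}\Psi(y).\tag{9}$$

It remains to reduce the $L$ variables in (6). For a *block* $[i,j]$, with $0\le i<j\le L$, let
$$V_{ij}(x,x'):=\min_{p(i)=x,\ p(j)=x'}\Big\{\sum_{i<k<j}G(v(k)-p(k))+\gamma\sum_{i\le k<j}|p(k)-p(k+1)|\Big\}.\tag{10}$$
This function is convex and is $\gamma$-Lipschitz in each argument. For any *knots* $0=t_0<\dots<t_N=L$, and with $x_N=0$,
$$D=\min_{x_0,\dots,x_{N-1}}\ \sum_{l<N}\{G(v(t_l)-x_l)+V_{t_lt_{l+1}}(x_l,x_{l+1})\}.\tag{11}$$

**3.2. Structure of the Multiplier.** Put $m(k)=[v(k)+v(k+1)]/2$ and
$$\begin{aligned}d_1(k)&=v(k+1)-v(k),& d_2(k)&=v(k+2)-v(k)=2[m(k+1)-m(k)],\\ d_3(k)&=m(k+2)-m(k),& d_4(k)&=d_1(k+2)-d_1(k).\end{aligned}$$
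Restricting each $d_l$ to even and to odd $k$ gives eight *test sequences*.

**Definition 3.1.** The block $[i,j]$ is *regular* if none of the test sequences formed from $v(i+1),\dots,v(j-1)$ takes both a positive and a negative value.

**Definition 3.2.** A *template* for $[i,j]$ is an interval $C$, possibly empty, with a partition into consecutive cells, such that:

(a) $C$ is obtained from $\{i+1,\dots,j-1\}$ by deleting at most two points at each end;

(b) the cells all have one point, or all have two points;

(c) the sequence $r$ on $C$, equal on each cell to the mean of $v$ over that cell, is monotone.

A sequence $p$ *fits* the template if, for some $\xi,\xi'$,
$$p(k)=\operatorname{med}(\xi,r(k),\xi'),\qquad k\in C.\tag{12}$$

A block has at most 18 templates. If (12) holds, it also holds with $\xi,\xi'$ replaced by the first and last values of $p$ on $C$. In particular, the sequences that fit a given template form a closed set.

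**Lemma 3.2.** Let $\beta\le2\gamma$, and let $[i,j]$ be regular. For all $x,x'$, some minimizer in (10) fits a template and is bounded in modulus by $\max\{|x|,|x'|,|v|_\infty\}$.

**Proof.** Clipping shows that minimizers obeying the bound exist. If $j-i\le5$, take $C$ empty. Otherwise, let $K=\{i+2,\dots,j-2\}$. For $e\in\{0,1\}$, define $r_e$ on $K$ by
$$r_e(t-1)=r_e(t)=m(t-1),\qquad t\equiv e\pmod 2.$$
The condition on $d_3$ makes $r_0$ and $r_1$ monotone.

It suffices to obtain the formula (12) on $K$, either with $r=r_e$, or with $r=v$ and $v$ monotone on $K$. Deleting any incomplete pairs at the ends of $K$ then gives a template. A sequence that is constant on $K$ has this form. This settles the case $\beta=0$, where $G=0$ and we can take $p(k)=x$ for $i<k<j$.

Let $\beta>0$. For $0<\theta<1$, replace $G$ by
$$G_\theta=(1-\theta)G+\theta\beta\log\cosh.$$
Its derivative $\sigma_\theta$ is odd and strictly increasing, and $|\sigma_\theta|<2\gamma$. The modified problems have minimizers obeying the stated bound, and any limit of these as $\theta\to0$ solves (10). There are finitely many templates, and fitting is a closed condition. Hence, it is enough to treat a minimizer $p$ for $G_\theta$.

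*Step 1: An inequality at the jumps.* Put $\bar v=v-p$. By optimality, there are numbers $s(k)\in[-\gamma,\gamma]$, $i\le k<j$, such that
$$s(k)-s(k-1)=\sigma_\theta(\bar v(k)),\qquad i<k<j,$$
and such that $s(k)=\gamma\operatorname{sgn}[p(k)-p(k+1)]$ whenever $p(k)\ne p(k+1)$.

Call $t$ a *jump* if $t,t+1\in K$ and $p(t)\ne p(t+1)$. Suppose that $p(t)>p(t+1)$, so that $s(t)=\gamma$. Since $|\sigma_\theta|<2\gamma$, we have $s(t\pm1)>-\gamma$. Therefore,
$$p(t-1)\ge p(t),\qquad p(t+1)\ge p(t+2).$$
Also, $s(t)\ge s(t\pm1)$ and $s(t)\ge s(t\pm2)$. As $\sigma_\theta$ is odd and strictly increasing, these four inequalities give
$$\bar v(t)\ge0,\quad \bar v(t-1)+\bar v(t)\ge0,\quad \bar v(t+1)\le0,\quad \bar v(t+1)+\bar v(t+2)\le0.$$
Combining the last two displays,
$$\min\{v(t),m(t-1)\}\ge p(t)>p(t+1)\ge\max\{v(t+1),m(t+1)\}.\tag{13}$$
At an upward jump, (13) holds for $-v,-m,-p$.

*Step 2: $p$ is monotone on $K$.* Otherwise, two consecutive jumps $t<t'$ have opposite directions. By symmetry, let the first be downward. With $\tau=p(t+1)=p(t')$, Step 1 gives
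$$m(t-1)>\tau\ge m(t+1),\qquad m(t'-1)\le\tau<m(t'+1).$$
Thus, $d_3(t-1)<0<d_3(t'-1)$. By regularity, $t$ and $t'$ have different parities. Moreover, $m$ is nonincreasing along the parity of $t+1$ and $t'$, and nondecreasing along the parity of $t$ and $t'-1$. It follows that
$$m(t)\le m(t'-1)\le\tau<m(t-1),\qquad m(t')\le m(t+1)\le\tau<m(t'+1).$$
Hence, $d_2(t-1)<0<d_2(t')$. Since $t-1$ and $t'$ have the same parity, this contradicts regularity.

*Step 3: Identification of $p$.* We may assume that $p$ is nonincreasing on $K$, with first value $\xi$ and last value $\xi'<\xi$.

If there are jumps of both parities, then (13) shows that $d_1$ is negative at an even and at an odd index. By regularity, $v$ is nonincreasing on $K$, and we take $r=v$. If all jumps have parity $e$, we take $r=r_e$. In either case, (13) gives
$$r(t)\ge p(t)>p(t+1)\ge r(t+1)\qquad\text{at every jump }t,$$
so the monotone sequence $r$ is nonincreasing.

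Let $k\in K$. If $p(k)>\xi'$, the first jump $t\ge k$ gives $r(k)\ge r(t)\ge p(t)=p(k)$. If $p(k)<\xi$, the last jump $t<k$ gives $r(k)\le r(t+1)\le p(t+1)=p(k)$. These two implications say that $p(k)$ is the projection of $r(k)$ onto $[\xi',\xi]$, which is (12). □

**Lemma 3.3.** Under the hypotheses of Lemma 3.2, $V_{ij}(x,x')$ is the least of the values of at most 18 convex programs, each in at most six variables.

**Proof.** We give one program for each template. Suppose that $r$ is nonincreasing; the other case is symmetric. The variables are the values of $p$ at the deleted points, together with $\xi\ge\xi'$ if $C$ is nonempty. They determine $p$ through (12). The objective is the sum of:

(a) the terms $G(v(k)-p(k))$ at the deleted points;

(b) $\gamma$ times the total variation of the list consisting of $x$, the values before $C$, $\xi$, $\xi'$, the values after $C$, and $x'$;

(c) $W(\xi,\xi'):=\sum_{k\in C}G\big(v(k)-\operatorname{med}(\xi,r(k),\xi')\big)$.

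For each cell, the function $\tau\mapsto\sum_{k\in\text{cell}}G(v(k)-\tau)$ is convex and symmetric about the cell mean. Its minimum over $\xi'\le\tau\le\xi$ is therefore the contribution of that cell to $W$. This minimum is jointly convex in $(\xi,\xi')$, so the program is convex.

The objective is at least the cost of $p$ in (10), with equality when $\xi,\xi'$ are the first and last values of $p$ on $C$. Lemma 3.2 completes the proof. □

**3.3. A Priori Bound on the Number of Arcs.** Cut each test sequence into consecutive runs, none of which takes both signs, and put a knot at the first index of every run except the first. The resulting blocks are regular. Thus, $N-1$ sign changes in total give at most $N$ regular blocks.

**Lemma 3.4.** If all $z_i$ are real and $v=A^*y$, then $[0,L]$ can be divided into at most $8n-7$ regular blocks.

**Proof.** Each $d_l$ satisfies the recurrence with characteristic polynomial $a$, which divides $\prod_i(\lambda^2-z_i^2)$. Hence, each test sequence, indexed consecutively, is annihilated by the product of the $n$ operators
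$$x(j)\mapsto x(j+1)-\zeta x(j),\qquad \zeta=z_i^2\ge0.$$
Such an operator lowers the number of sign changes by at most one. This is clear for $\zeta=0$. For $\zeta>0$, it is the discrete Rolle theorem applied to $\zeta^{-j}x(j)$.

After $n-1$ of the operators, we reach a sequence with $x(j+1)=z_n^2x(j)$, which has no sign change. Thus, each of the eight test sequences has at most $n-1$ sign changes. □

We can now state the first main result.

**Theorem 3.1.** Let Assumption A hold, let $c_1,c_2>0$ and $c_3,c_4\ge0$, and let $z_1,\dots,z_n$ be real, not necessarily distinct. Let $\phi_0$ solve (1), and let $v_0=A^*y_0$, with $y_0$ as in Lemma 2.1. Then, the nonnegative integers can be partitioned into fewer than $280n$ arcs, on each of which $\phi_0(k)$ is a constant plus one of
$$0,\qquad\frac{v_0(k)}{2c_2},\qquad\frac{v_0(k)-v_0(k+1)}{4c_2},\qquad\frac{v_0(k)-v_0(k-1)}{4c_2}.\tag{14}$$
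Consequently, the polynomial $(1-\lambda^2)\prod_i(1-z_i^2\lambda^2)\,\hat\phi_0(\lambda)$ has fewer than $560n(n+1)$ nonzero coefficients.

**Proof.** Take $v=v_0$, $\beta=\|\phi_0\|_\infty$, and $\gamma=\|\phi_0*w_1\|_\infty$, so that $\beta\le2\gamma$. Since $\phi_0$ minimizes $\mathscr L(\cdot,y_0)$, it is the maximizer in (4). By (7), $\phi_0=\sigma(v-p)$ for every minimizer $p$ of $J$. By Lemmas 3.2 and 3.4, we can choose $p$ to fit a template on each of at most $8n-7$ regular blocks.

In each set $\{i,\dots,j-1\}$, at most five points lie outside $C$, and we count each as an arc. The interval $C$ splits into at most three intervals, on which $p=\xi$, $p=r$, and $p=\xi'$. Splitting these by parity gives at most six arcs. On each of them, $v-p$ is one of
$$v(k)-\text{const},\qquad 0,\qquad -d_1(k)/2,\qquad d_1(k-1)/2.$$
It is monotone along the arc, by the conditions on $d_2$ and $d_4$.

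By (5), $\sigma$ has at most five affine pieces, of slope $0$ or $1/(2c_2)$. Hence, each block contributes at most $5+6\cdot5=35$ arcs of the form (14). Two more arcs cover $k\ge L$, and $35(8n-7)+2<280n$.

On each arc, $\phi_0$ agrees with a solution of the recurrence with characteristic polynomial $(\lambda^2-1)\prod_i(\lambda^2-z_i^2)$. Its restriction to that arc therefore contributes at most $n+1$ coefficients at each end of the arc to the product in the statement. □

For real zeros, (9), (8), (11), and Lemma 3.3 express $\nu$ through nested convex programs in $n$, two, at most $8n-7$, and at most six variables. None of these dimensions depends on $h$, the weights, or the zero locations.

## 4. Computation of the Optimal Solution

In this section, the zeros may be complex. The weights are rational, and $\hat h,\hat u$ are ratios of polynomials given by lists of rational coefficients. The total bit size is $S$, and time is measured in bit operations.

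A *spline* is a sequence on $\{0,\dots,L-1\}$ described by a partition into arcs, with endpoints in binary, and by a polynomial in $k$ with rational coefficients on each arc. Its entries have bit size polynomial in the size of this description. The following operations take time polynomial in that size:

- shifting a spline, and adding or multiplying two splines;
- refining the partition so that the sign is constant on each arc, by Sturm sequences and bisection;
- summing a spline exactly over an arc, by the formulas for sums of powers.

**4.1. Problems with Spline Data.** We use the following consequence of the ellipsoid method. It is optimization from a weak membership oracle, applied to a truncated epigraph.

**Lemma 4.1.** See Ref. 14, Section 4.3. Let $F$ be convex on a full-dimensional rational polytope $X$, with a known Lipschitz constant $\Lambda\ge2$. Suppose that an oracle evaluates $F$ at rational points of $X$ to any requested accuracy. Then, a rational $x\in X$ with $F(x)\le\min_XF+\delta$ can be found in oracle time polynomial in the size of $X$, $\log\Lambda$, and $\log(1/\delta)$.

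**Lemma 4.2.** In the setting of Lemma 2.1, let $b$, $M$, and the weights be rational, and let the rows of $A$ be given as splines on $k<L$. In time polynomial in the size of these data and $\log(1/\delta)$, one can compute $\nu$ to accuracy $\delta$ and a spline $\phi$ with $\|\phi-\phi_0\|_2\le3\sqrt{\delta/c_2}$.

**Proof.** We apply Lemma 4.1 at four nested levels. At each level, the number and bit size of the oracle calls are polynomial. Since the depth is fixed, the total time is polynomial.

*Level 1.* Fix rational $y,\beta,\gamma$, and replace $\beta$ by $\min\{\beta,2\gamma\}$. The sequence $v=A^*y$ is a spline. We can therefore locate the sign changes of its test sequences, obtain polynomially many regular blocks, and list their templates.

Since $G$ is piecewise quadratic with rational coefficients, the spline operations evaluate the objectives in Lemma 3.3 exactly. These objectives have Lipschitz constant $O(L(\beta+\gamma))$, and Lemma 3.2 confines their variables to a known box. Thus, we can approximate $V_{ij}(x,x')$ and produce a nearly optimal $p$ on the block as a spline.

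*Level 2.* The convex objective in (11) also has Lipschitz constant $O(L(\beta+\gamma))$, and Lemma 3.1 confines its variables to a box. Thus, we can approximate $D$ and produce a spline $p$ with $J(p)\le D+\delta$.

*Level 3.* By (4), $D$ is concave in $(\beta,\gamma)$. For $|p|_\infty\le|v|_\infty$, the function $J(p)$ is $2L|v|_\infty$-Lipschitz in each of $\beta,\gamma$. By Lemma 3.1, so is $D$. Thus, we can solve the minimization in (8) and approximate $\Psi(y)$.

*Level 4.* The concave function $\Psi$ has Lipschitz constant at most $|b|_1+LM\max_{k<L}|A_k|_1$. Thus, we can solve (9) and approximate $\nu$.

To recover the solution, take $y$ optimal within $\delta$ in (9). For this $y$, take $(\beta,\gamma)$ optimal within $\delta$ in (8), and then take $p$ from Level 2. Let $\phi^*$ be the maximizer in (4), and let $\phi_y$ minimize $\mathscr L(\cdot,y)$ on $\mathscr B(M,M)$.

Both $\mathscr L(\phi_0,y)=\nu$ and $\mathscr L(\phi^*,y)$ are at most $\Psi(y)+\delta$. By strong convexity, $\phi_0$ and $\phi^*$ lie within $\sqrt{\delta/c_2}$ of $\phi_y$ in the 2-norm. By (7), the spline $\phi=\sigma(v-p)$ lies within the same distance of $\phi^*$. □

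**4.2. Approximation of the Interpolation Conditions.** A nonzero root $z$ of a real polynomial and the point $1/\bar z$ are both roots of the product of that polynomial and its reciprocal. Distinct roots of a rational polynomial of bit size $\mathrm{poly}(S)$ are at least $2^{-\mathrm{poly}(S)}$ apart (Ref. 15). Hence, the zeros of $\hat u$ and the poles of $\hat h$ are at least $2^{-\mathrm{poly}(S)}$ away from the circle.

We may therefore take $\rho=1-2^{-\mathrm{poly}(S)}$ in (3), and we have computable bounds $\kappa,\|h\|_1\le2^{\mathrm{poly}(S)}$. The zeros, with multiplicity, can be approximated in time polynomial in $S$ and the number of requested bits (Ref. 16).

**Lemma 4.3.** Let $L\ge n$ and $0<\eta<1$. In time polynomial in $S$, $Q$, $\log L$, and $\log(1/\eta)$, one can compute a rational vector $\tilde b$ and an $n\times L$ matrix $\tilde A$ with spline rows such that $\tilde AE=I$ and
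$$|\tilde b-b|_1\le\eta,\qquad|\tilde A_k-A_k|_1\le\eta\quad(k<L).$$

**Proof.** Choose distinct points $z_i'$, with rational real and imaginary parts, such that $|z_i'-z_i|\le\eta'\le(1-\rho)/4$. Let $a'$ and $A'$ be the corresponding complex polynomial and matrix.

On the unit circle, $|a|$ and $|a'|$ are at least $[(1-\rho)/2]^n$. Their coefficient vectors differ by at most $n2^n\eta'$ in the 1-norm. Formula (2) on the unit circle then gives
$$\sup_k|A_k'-A_k|_1\le2^{\mathrm{poly}(S)}\eta'.$$
With polynomially many bits, we can make this bound and $|A'h-b|_1$ at most $\eta/2$. If $\ell_i$ are the coefficient vectors of the Lagrange polynomials of the $z_i'$, then
$$A_k'=\sum_i(z_i')^k\ell_i,\qquad A'h=\sum_i\hat h(z_i')\ell_i.$$
The $\ell_i$ and $A'h$ can be computed exactly. Put $\tilde b=\operatorname{Re}A'h$.

It remains to approximate $(z_i')^{2j+e}=(z_i')^e\zeta^j$, where $\zeta=(z_i')^2$ and $e\in\{0,1\}$. Since $|\zeta-z_i^2|\le(1-|z_i|^2)/2$, the integer
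$$Q':=\lceil|1-\zeta|/(1-|\zeta|)\rceil$$
is at most $2Q+2$. Let $H$ be a positive integer. For $j\ge H/(1-|\zeta|)$, we have $|\zeta^j|\le2^{-H}$, and we approximate by zero. For smaller $j$, we have $j|\zeta-1|\le HQ'$, and so
$$\Big|\zeta^j-\sum_{l\le6HQ'}\binom jl(\zeta-1)^l\Big|\le\sum_{l>6HQ'}\frac{(HQ')^l}{l!}\le2^{-H}.$$
The truncated sum is a polynomial in $j$ of degree at most $6HQ'$.

Choose the least $H$ with $2^{-H}\sum_i|\ell_i|_1\le\eta/2$. Substitute the approximations into $A_k'$, take real parts, and reset the first $n$ columns to the identity. This gives $\tilde A$. □

**Theorem 4.1.** Let Assumption A hold, let $c_1,c_2>0$ and $c_3,c_4\ge0$, and let the data be rational, of bit size $S$. Given $0<\epsilon<1$, a deterministic algorithm computes a rational $\nu_\epsilon$ and a spline $\phi_\epsilon$ with
$$|\nu_\epsilon-\nu|\le\epsilon,\qquad\|\phi_\epsilon-\phi_0\|_1\le\epsilon,$$
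in time polynomial in $S$, $Q$, and $\log(1/\epsilon)$. If the zeros of $\hat u$ in the disc are real, the time is polynomial in $S$ and $\log(1/\epsilon)$.

**Proof.** Using $|b|_1\le\kappa\|h\|_1$, choose a rational $M$ that is valid in Lemma 2.1 for every vector within distance 1 of $b$. Choose $L$ by (3). Then, $M,Y,L\le2^{\mathrm{poly}(S)}$.

Apply Lemma 4.3 with $\omega:=\eta(M+1)\le1$, and set $\tilde A_k=A_k$ for $k\ge L$. The algorithm never uses these last columns. Lemma 2.1 applies to $(\tilde A,\tilde b)$ with the same $M,Y,L$. Let $\tilde\phi$ and $\tilde\nu$ be the solution and value of this problem.

The sequence $\phi'=\tilde\phi+E(b-A\tilde\phi)$ is feasible for (1), and $\|\phi'-\tilde\phi\|_1\le\omega$. The same correction works with the two problems interchanged. Since $f$ is $Y$-Lipschitz on the ball of radius $M+1$,
$$|\tilde\nu-\nu|\le Y\omega,\qquad f(\phi')\le\nu+2Y\omega.$$
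Strong convexity gives $\|\phi'-\phi_0\|_2\le\sqrt{2Y\omega/c_2}$.

Let $\nu_\epsilon,\phi_\epsilon$ be the output of Lemma 4.2 for $(\tilde A,\tilde b)$. All sequences involved vanish for $k\ge L$, so
$$|\nu_\epsilon-\nu|\le\delta+Y\omega,\qquad\|\phi_\epsilon-\phi_0\|_1\le\sqrt L\,\Big(3\sqrt{\delta/c_2}+\omega+\sqrt{2Y\omega/c_2}\Big).$$
Both bounds are at most $\epsilon$ for suitable $\delta,\eta$ of the form $\epsilon^22^{-\mathrm{poly}(S)}$. □

Changing the first $n$ entries of $\phi_\epsilon$ by $b-A\phi_\epsilon$ gives an exactly achievable closed loop within $(1+\kappa)\epsilon$ of $\phi_0$.

The parameter $Q$ also stays bounded for a fixed continuous-time mode under arbitrarily fast sampling. Indeed, if $z=e^{-sT}$ with $\operatorname{Re}s>0$, then for every $T>0$,
$$|1-z^2|\le|s|\int_0^{2T}e^{-t\operatorname{Re}s}\,dt=\frac{|s|}{\operatorname{Re}s}\,(1-|z|^2).$$

## 5. Example

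Let $\hat h=1$ and $\hat u=\lambda-z$, with all weights equal to 1. Reference 1 treats $z=1/2$. We take $z=1-N^{-2}$, for an integer $N\ge2$, so that $S=O(\log N)$.

Every achievable $\phi$ satisfies
$$1=\sum_k\phi(k)z^k=(1-z)\sum_k(\phi*w_1)(k)z^k.$$
Hence, $\|\phi\|_1\ge1$ and $\|\phi*w_1\|_\infty\ge1$. If $\phi$ has $T$ nonzero entries, then also $\|\phi\|_2^2\ge1/T$ and $\|\phi\|_\infty\ge1/T$. Thus, $f(\phi)\ge2+2/T$.

On the other hand, there is an achievable sequence whose first $N$ entries equal $\alpha/N$ and whose other entries vanish, with $\alpha\le z^{-N}\le1+2/N$. Its cost is
$$2\alpha+(\alpha^2+\alpha)/N\le2+10/N.$$
Therefore, $\phi_0$ has at least $N/5$ nonzero entries.

Any exact reduction that uses the entries of $\phi$ as variables thus has size exponential in $S$. By Theorems 3.1 and 4.1, the number of arcs is bounded independently of $N$, and the optimum can be approximated in time polynomial in $\log N$ and $\log(1/\epsilon)$.

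## 6. Lower Bounds for Complex Zeros

Both reductions use the same plants. Given a list of periods $t$, let $\Pi$ be the least common multiple of the polynomials $\lambda^t-1$. For a rational $\rho\in(0,1)$, put
$$\hat u(\lambda)=\Pi(\lambda/\rho).\tag{15}$$
All zeros of $\hat u$ are simple and have modulus $\rho$.

**Theorem 6.1.** Fix $c_1>0$, $c_2,c_3,c_4\ge0$, and $\Gamma>1$. It is NP-hard to approximate $\nu$ within the factor $\Gamma$. This holds even if $\hat h,\hat u$ are polynomials with rational coefficients and all zeros of $\hat u$ are simple and lie in the open disc.

**Proof.** By Ref. 17, there is $\theta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\theta$ of the edges monochromatic. Put $U=2(c_1+c_3+c_4)+4c_2$, and fix an integer $R$ with
$$c_1[(1+\theta)/(1-\theta)]^R>\Gamma^2U.$$

Given a graph, assign distinct odd primes $\pi(l,x)$, of polynomial magnitude, to the pairs consisting of an index $1\le l\le R$ and a vertex $x$. Let $P$ be their product. For an edge $e=\{x,x'\}$, let $\chi_{l,e}(k)=1$ if the residues of $k$ modulo $\pi(l,x)$ and $\pi(l,x')$ are distinct elements of $\{0,1,2\}$. Let $\chi_{l,e}(k)=0$ otherwise.

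For a tuple of edges $\mathbf e=(e_1,\dots,e_R)$, let $t_{\mathbf e}$ be the product of the $2R$ primes $\pi(l,x)$ with $x\in e_l$. Let $\mu_{\mathbf e}$ be the uniform distribution on the $6^R$ integers $0\le k<t_{\mathbf e}$ such that $\chi_{l,e_l}(k)=1$ for all $l$. Define $\hat u$ by (15), with the periods $t_{\mathbf e}$ and $\rho=1-1/(2P)$.

Any two of the distributions $\mu_{\mathbf e}$ have the same image modulo the greatest common divisor of their periods. Indeed, the residues for different $l$ are independent, the residue at a single vertex is uniform on $\{0,1,2\}$, and a common edge has the same distribution in both.

By the Chinese remainder theorem for polynomials, there is therefore a unique rational polynomial $\hat h_1$ of degree less than $\deg\Pi$ with
$$\hat h_1\equiv\hat\mu_{\mathbf e}\pmod{\lambda^{t_{\mathbf e}}-1},\qquad\text{for all }\mathbf e.$$
Put $\hat h(\lambda)=\hat h_1(\lambda/\rho)$. Since $R$ is fixed, $\deg\Pi$ and $\log P$ are polynomially bounded, and $\hat h,\hat u$ can be computed in polynomial time.

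Write $\psi(k)=\rho^k\phi(k)$. By discrete Fourier inversion, $\phi\in l_1$ is achievable if and only if
$$\sum_{k\equiv j\ (\mathrm{mod}\ t_{\mathbf e})}\psi(k)=\mu_{\mathbf e}(j),\qquad\text{for all }\mathbf e\text{ and }0\le j<t_{\mathbf e}.\tag{16}$$

Suppose that the graph has a proper coloring by $\{0,1,2\}$. For each $l$, permute the colors independently and uniformly at random. Let $k\in[0,P)$ have the resulting colors as its residues modulo the $\pi(l,x)$. The distribution $\psi$ of $k$ satisfies (16). Since $\rho^P\ge1/2$, the corresponding $\phi$ has $\|\phi\|_1\le2$. Hence, $\nu\le U$.

Suppose instead that every coloring fails on at least a fraction $\theta$ of the edges. The average $F_l(k)$ of $\chi_{l,e}(k)$ over the edges then lies in $[0,1-\theta]$. Therefore,
$$F(k):=\prod_{l=1}^R\big[F_l(k)-(1-\theta)/2\big]\qquad\text{satisfies}\qquad\|F\|_\infty\le[(1-\theta)/2]^R.$$
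Now, $F$ is the average over $\mathbf e$ of $\prod_l[\chi_{l,e_l}-(1-\theta)/2]$. Each of these products has period $t_{\mathbf e}$ and equals $[(1+\theta)/2]^R$ on the support of $\mu_{\mathbf e}$. Thus, (16) gives
$$\sum_k\psi(k)F(k)=[(1+\theta)/2]^R.$$
Every achievable $\phi$ consequently has $\|\phi\|_1\ge\|\psi\|_1\ge[(1+\theta)/(1-\theta)]^R$, and so $\nu>\Gamma^2U$. An approximation within the factor $\Gamma$ distinguishes the two cases. □

The exponential time hypothesis (Ref. 18) asserts that, for some $s_0>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{s_0N})$.

**Theorem 6.2.** Under the exponential time hypothesis, there is $\alpha>0$ such that no algorithm computes $\nu$ to accuracy $\epsilon$, for all data allowed in Theorem 4.1, in time $Q^\alpha\,\mathrm{poly}(S,\log(1/\epsilon))$.

**Proof.** Take a formula with $N$ variables and $T=O(N^3)$ clauses. Divide the variables into $O(N/\log N)$ groups of size at most $\lceil\log_2N\rceil$. Give each group its own prime between $2N$ and $N^{O(1)}$. The product $P$ of these primes is $2^{O(N)}$.

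An integer $k$ encodes an assignment through the last bits of its residues, and every assignment occurs for some $k<P$. The number $F(k)$ of satisfied clauses is a sum of $T$ periodic sequences. Each period is a product of at most three of the primes.

Define $\hat u$ by (15), with these periods and $\rho=1-1/(2TP)$. Then, $Q\le4TP=2^{O(N)}$. The sequence $v(k)=\rho^kF(k)$ satisfies the recurrence with characteristic polynomial $a$, so $v=A^*y$ with $y=(v(0),\dots,v(n-1))$.

Consider the norm $\|b\|_A:=\inf\{\|\phi\|_1:A\phi=b\}\le|b|_1$ and the convex function
$$b\mapsto(T-1)\|b\|_A-\langle b,y\rangle,\qquad b\in[-\kappa,\kappa]^n.\tag{17}$$
If the formula is unsatisfiable, then $\|v\|_\infty\le T-1$, and (17) is nonnegative. If $k<P$ encodes a satisfying assignment, then $v(k)\ge T-1/2$, and (17) is at most $-1/2$ at $b=A_k$.

With $h=Eb$, $c_1=1$, and $c_3=c_4=0$, we have
$$\|b\|_A\le\nu\le\|b\|_A+c_2|b|_1^2.$$
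Taking $c_2$ small, an algorithm for $\nu$ evaluates (17) to any accuracy. By Lemma 4.1, polynomially many calls of polynomial size decide satisfiability. An algorithm with the stated running time would thus solve 3-SAT in time $2^{O(\alpha N)}\mathrm{poly}(N)$. For small $\alpha$, this contradicts the hypothesis. □

## 7. Conclusions

We studied the composite problem of Ref. 1 with positive $l_1$ and $\mathscr H_2$ weights and no zeros on the unit circle. When the zeros in the disc are real, the optimum has a number of arcs bounded linearly in the number of zeros, however long it is. For rational data with real zeros, it can be approximated in compressed form in polynomial time. For complex zeros, polynomial dependence on $Q$ is sufficient and, under the exponential time hypothesis, necessary.

The constant 280 has not been optimized, and the nested ellipsoid method establishes a complexity bound without being a practical procedure. A practical method based on Theorem 3.1 and an extension to multiblock problems are left open.
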